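# A short convergence proof for constrained parallel variable distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solodov [*SIAM J. Optim.*, 8 (1998), pp. 187–196] proved convergence of parallel variable distribution (PVD) over a closed convex set when the secondary variables move along blocks of the projected gradient residual and the gradient of the objective is Hölder continuous. We give a shorter proof of this theorem, using only the projection inequality and one application of the mean value theorem. It needs no descent lemma, no stepsize tuned to the smoothness constants, and no argument by contradiction. The key step, modeled on a direct proof of Barbălat's lemma by Farkas and Wegner, is that an iteration which lowers the objective by at most $s^2$ must start at a point with residual at most $s+\omega(s)$, where $\omega$ is the modulus of continuity of the gradient. Uniform continuity of the gradient on the feasible set is therefore sufficient. For Lipschitz gradients, under an error bound and a quadratic upper growth condition, the same estimate gives Solodov's linear rate of convergence.

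**Key words.** parallel variable distribution, projected gradient, convex constraints, linear convergence

**AMS subject classifications.** 90C30, 65K05

## 1. Introduction

Let $C\subset\Re^n$ be nonempty, closed and convex, and let $f:\Re^n\to\Re$ be continuously differentiable. We are concerned with the problem

$$\min_{x\in C} f(x). \tag{1.1}$$

A point $\bar x\in C$ is *stationary* if it satisfies the minimum principle, that is, if $\langle\nabla f(\bar x),y-\bar x\rangle\ge0$ for all $y\in C$. With $P_C$ denoting the Euclidean projection onto $C$, the *projected gradient residual* is

$$r(x):=x-P_C[x-\nabla f(x)].$$

The PVD method of Ferris and Mangasarian [6] splits $x$ into blocks $x_1,\dots,x_p$, one for each processor. A processor may change its own block freely, and may move each of the other blocks along one prescribed direction. In the version studied by Solodov [10], these directions are the corresponding blocks $r_1(x),\dots,r_p(x)$ of the residual.

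**Algorithm 1.1 (PVD).** *Choose $x^0\in C$. Given $x^i$, stop if $r(x^i)=0$. Otherwise perform the following two steps.*

- **Parallelization:** *Each processor $l\in\{1,\dots,p\}$ finds a solution $z^{i,l}$ of*

$$\min_{z,\mu}\ f(z)\quad\text{subject to}\quad z\in C,\qquad z_m=x^i_m+\mu_m r_m(x^i),\ \ \mu_m\in\Re\quad(m\ne l). \tag{1.2}$$

- **Synchronization:** *Choose $x^{i+1}\in C$ with*

$$f(x^{i+1})\le\min_{1\le l\le p}f(z^{i,l}). \tag{1.3}$$

This is Algorithm 1.1 of [10] with the directions (1.5) of that paper, written block by block. The requirement $x^{i+1}\in C$ is implicit there and is used in its proof. If the algorithm stops, we continue the sequence by repeating its last term.

In [6], convergence in the constrained case was proved for block-separable sets $C$, and an example showed that arbitrary directions can fail for other sets. The main theorem of [10] is that the residual directions work for every closed convex $C$, provided $\nabla f$ is Hölder continuous with some constant $L$ and exponent $\alpha\in(0,1]$. Variants with approximate projections or nonconvex separable constraints were later developed in [9]; we do not treat them here.

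The proof in [10] bounds the decrease of $f$ from below in terms of the residual. To do so, it fixes $\beta\in(0,1)$, introduces the stepsize

$$\eta_i=\min\Big\{1,\ \beta\Big(\frac{1+\alpha}{L}\Big)^{1/\alpha}\|r(x^i)\|^{(1-\alpha)/\alpha}\Big\}, \tag{1.4}$$

derives the Hölder descent lemma by integration, and substitutes (1.4) into it. This is still the usual scheme for Hölder gradients (see [2, Example 3.1]), and it has a counterpart for general moduli of continuity [1, section 1.2.1]. The other familiar route is the classical theory of line searches [3, 4], [8, Chapter 14]. It requires only continuity or uniform continuity of the gradient, but typically proceeds by contradiction or through auxiliary forcing functions.

We estimate in the opposite direction, bounding the residual in terms of the decrease. The trial step can then be chosen from the decrease alone, with no reference to the smoothness of $f$, and the proof becomes a direct computation of one line.

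The ingredients have earlier sources. The feasibility of the points $x^i-tr(x^i)$ in (1.2), and the use of the projection inequality to bound the slope along $r(x^i)$, are from [10]. Taking a step whose length is the square root of a small quantity is the device of Farkas and Wegner [5, Lemmas 2 and 3]. They prove Barbălat's lemma for a scalar function $g$ with modulus of continuity $\omega$ through the bound $|g(t)|\le\sigma^{1/2}+\omega(\sigma^{1/2})$, where $\sigma=\sup_{T\ge t}|\int_t^T g|$. Our contribution is to combine these ideas into a proof of the PVD theorem. We do not invoke any result of [5] or [10], and we know of no shorter proof.

We end this section with notation. The norm is Euclidean, and $d(x,S)$ is the distance from $x$ to a set $S$. We put

$$\omega(s):=\sup\{\|\nabla f(y)-\nabla f(x)\| : x,y\in C,\ \|y-x\|\le s\}.$$

Uniform continuity of $\nabla f$ on $C$ means that $\omega(s)\to0$ as $s\downarrow0$. As in [10], $f\in C_L^{1,\alpha}(\Re^n)$ means that $\|\nabla f(y)-\nabla f(x)\|\le L\|y-x\|^\alpha$ for all $x,y\in\Re^n$, in which case $\omega(s)\le Ls^\alpha$. The only property of the projection that we need is the standard inequality

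$$\langle P_C[w]-w,\ y-P_C[w]\rangle\ge0\qquad\text{for all } w\in\Re^n,\ y\in C. \tag{1.5}$$

It says that the squared distance to $w$ has nonnegative derivative as one leaves the nearest point $P_C[w]$ in the direction of $y$. For a sequence of iterates we write

$$r^i:=r(x^i),\qquad \Delta_i:=f(x^i)-f(x^{i+1}).$$

## 2. Convergence of the PVD algorithm

The following statement contains Theorem 2.1 of [10], which is the Hölder case.

**Theorem 2.1.** *Let $\nabla f$ be uniformly continuous on $C$, as it is when $f\in C_L^{1,\alpha}(\Re^n)$ with $\alpha\in(0,1]$. Let $\{x^i\}$ be generated by Algorithm 1.1. If $f$ is bounded below on $C$, then $\{f(x^i)\}$ converges, $r(x^i)\to0$, and all accumulation points of $\{x^i\}$ are stationary.*

*Proof.* For $t\in[0,1]$, the point $x^i-tr^i$ lies between $x^i$ and $P_C[x^i-\nabla f(x^i)]$, and hence in $C$. It is thus feasible in (1.2), with every $\mu_m=-t$. By (1.3),

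$$f(x^i)-f(x^i-tr^i)\le\Delta_i\qquad\text{for all } t\in[0,1]. \tag{2.1}$$

Taking $t=0$ shows that $\{f(x^i)\}$ is nonincreasing. So it converges, and $\Delta_i\to0$.

Inequality (1.5) with $w=x^i-\nabla f(x^i)$ reads

$$\langle\nabla f(x^i)-r^i,\ y-x^i+r^i\rangle\ge0\qquad\text{for all } y\in C. \tag{2.2}$$

For $y=x^i$ this is $\langle\nabla f(x^i),r^i\rangle\ge\|r^i\|^2$. We claim that for every $s>0$,

$$\Delta_i\le s^2\quad\Longrightarrow\quad\|r^i\|\le s+\omega(s). \tag{2.3}$$

We may assume that $\|r^i\|>s$. Put $u:=r^i/\|r^i\|$, so that $\langle\nabla f(x^i),u\rangle\ge\|r^i\|$. By (2.1) with $t=s/\|r^i\|$ and the mean value theorem, there is a point $\xi\in C$ between $x^i$ and $x^i-su$ such that

$$\Delta_i\ \ge\ f(x^i)-f(x^i-su)\ =\ s\langle\nabla f(\xi),u\rangle\ \ge\ s\big(\|r^i\|-\omega(s)\big). \tag{2.4}$$

Dividing by $s$ gives (2.3).

Since $\Delta_i\to0$, we have $\limsup_i\|r^i\|\le s+\omega(s)$ for every $s>0$, and hence $r^i\to0$. Finally, if a subsequence of $\{x^i\}$ tends to $\bar x$, then $\bar x\in C$, and (2.2) becomes in the limit $\langle\nabla f(\bar x),y-\bar x\rangle\ge0$ for all $y\in C$. □

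Compared with the proof in [10], the parameter $\beta$, the stepsize (1.4), the integral estimate and the calculation with fractional powers have all been replaced by (2.4). The continuity of $r(\cdot)$ and the characterization of stationary points as its zeros are not needed either, because (2.2) supplies both the slope bound and the final conclusion.

The shorter argument retains the exponent of the original estimate. Let $f\in C_L^{1,\alpha}(\Re^n)$. For every $s>0$, either $\|r^i\|\le s$ or (2.4) holds, so that $\|r^i\|\le\max\{s,\ \Delta_i/s+Ls^\alpha\}$. When $0<\Delta_i\le1$, the choice $s=\Delta_i^{1/(1+\alpha)}$, as in [5, Theorem 8], gives

$$\|r^i\|\le(1+L)\,\Delta_i^{\alpha/(1+\alpha)}.$$

For small decreases this agrees, up to the constant, with inequality (2.2) of [10].

We turn to the rate of convergence. The next statement contains Theorem 2.2 of [10]; the assumption made there on accumulation points is not required. The passage from an error bound to a linear rate is the standard one of Luo and Tseng [7], also followed in [10].

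**Theorem 2.2.** *Let $f\in C_L^{1,1}(\Re^n)$ attain its minimum $f^*$ over $C$, and let $S$ be the set of minimizers. Assume that there are $\gamma,\kappa,\delta>0$ such that, for $x\in C$,*

$$\gamma\,d(x,S)\le\|r(x)\|\quad\text{whenever } \|r(x)\|\le\delta, \tag{2.5}$$

$$f(x)-f^*\le\kappa\,d(x,S)^2\quad\text{whenever } d(x,S)\le\delta. \tag{2.6}$$

*Then for any sequence generated by Algorithm 1.1, $f(x^i)\to f^*$ Q-linearly, while $r(x^i)\to0$ and $d(x^i,S)\to0$ R-linearly. In particular, if $S=\{\bar x\}$, then $x^i\to\bar x$ R-linearly.*

*Proof.* Put $e_i:=f(x^i)-f^*\ge0$. Letting $s\downarrow\sqrt{\Delta_i}$ in (2.3), with $\omega(s)\le Ls$, we get

$$\|r^i\|^2\le(1+L)^2(e_i-e_{i+1}). \tag{2.7}$$

By Theorem 2.1, $r^i\to0$. Hence (2.5) applies for large $i$ and gives $d(x^i,S)\to0$, so (2.6) applies for large $i$ as well. For such $i$, with $K:=\kappa(1+L)^2/\gamma^2$,

$$e_{i+1}\le e_i\le\kappa\,d(x^i,S)^2\le\frac{\kappa}{\gamma^2}\|r^i\|^2\le K(e_i-e_{i+1}).$$

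Thus $e_{i+1}\le\frac{K}{K+1}\,e_i$. The R-linear rates follow from $\gamma\,d(x^i,S)\le\|r^i\|\le(1+L)\sqrt{e_i}$, which holds for large $i$ by (2.5) and (2.7). □

*Remark 2.1.* Theorem 2.1 remains true if the subproblems (1.2) are solved only to within errors $\varepsilon_i\ge0$ in objective value, where $\sum_i\varepsilon_i<\infty$. Indeed, (2.1) then holds with $\Delta_i+\varepsilon_i$ in place of $\Delta_i$. The sequence $f(x^i)+\sum_{j\ge i}\varepsilon_j$ is nonincreasing and bounded below, so $\{f(x^i)\}$ converges and $\Delta_i+\varepsilon_i\to0$. The rest of the proof applies with the same replacement.

A different inexact variant is discussed after Theorem 2.1 in [10]. Its acceptance test is defined through the stepsize (1.4) itself, and we claim no simplification of its analysis.

## 3. Concluding remarks

The convergence theorem for PVD with residual directions follows from two facts. Each new iterate is at least as good as every point of the segment from $x^i$ to $P_C[x^i-\nabla f(x^i)]$. When the gradient is uniformly continuous, a point that is nearly optimal on this segment has a small residual. The block structure is used only for the first fact, so both theorems hold, under their stated assumptions, for any sequence in $C$ satisfying (2.1).
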